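\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{When Does p-Hacking Switch from Exacerbating\\ to Mitigating Publication Bias?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cai, Pernoud and Xu (2026) show that p-hacking exacerbates publication bias under sufficiently weak selection and mitigates it under sufficiently strong selection. This paper determines what happens in between. For slow p-hacking, we give a necessary and sufficient condition on the manipulation cost for one threshold to separate the two regimes in every study. No condition is needed once significant results are at least twice as likely to be published. Under two-sided selection, we also find the exact selection ratio from which mitigation holds for all costs and all studies. It is about 33.65 at the 5\% level. When fast p-hacking yields up to $\bar n$ draws, the effect changes sign at most $2\bar n-1$ times under the same conditions, and this bound is attained.
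\end{abstract}

\section{Introduction}

A journal that favors significant findings distorts the published record in two ways. It filters the results it receives, and it gives researchers a reason to alter them. Following Simonsohn (2020), the alterations may be \emph{fast}, as when a study is run again, or \emph{slow}, as when an estimate is nudged across the significance threshold.

Cai, Pernoud and Xu (2026, henceforth CPX) show that the second distortion can offset the first. Let $\delta$ be the publication probability of a significant result relative to an insignificant one. Their main theorems provide thresholds $\underline\delta<\overline\delta$ such that p-hacking exacerbates the bias of published estimates for $\delta<\underline\delta$ and mitigates it for $\delta>\overline\delta$. The thresholds come from limits at $\delta=1$ and $\delta=\infty$, so they are not located, and the range between them is left open. CPX close the gap in one case: slow p-hacking alone, with quadratic costs and a log-concavity restriction on the distribution of the absolute estimate.

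This paper treats the intermediate range for their entire class of costs. Theorem~\ref{thm:slow} concerns slow p-hacking. Whatever the cost, the effect changes sign at most once on $\delta\ge2$. On the full range $\delta>1$, there is a single threshold for every study and every scale of the cost if and only if the cost satisfies a monotonicity condition that we call regularity. Quadratic costs are regular, so the log-concavity restriction can be dropped. Some simple costs are not regular, so the two thresholds of CPX cannot always be merged.

Theorem~\ref{thm:uniform} bounds the threshold. Under two-sided selection at critical value $t\ge1.9$, slow p-hacking mitigates the bias for all costs and all studies with a nonzero effect exactly when
\[
\delta\ \ge\ 1+\frac{t^2-1}{\mathbb E[(Z^2-t^2)_+]},\qquad Z\sim\mathcal N(0,1).
\]

Theorem~\ref{thm:general} adds fast p-hacking. For regular costs, or for $\delta\ge2$, mitigation can revert to exacerbation only at explicit values of $\delta$ where one more draw becomes worthwhile. It can revert at all of them. Theorem~\ref{thm:one} extends Theorems~\ref{thm:slow} and~\ref{thm:general} to one-sided selection.

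Section~\ref{sec:setting} sets out the model. Sections~\ref{sec:two} and~\ref{sec:one} treat the two publication rules, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\subsection{Related Literature}

The closest work is CPX, whose model builds on Andrews and Kasy (2019). We strengthen their Theorems 1, 3 and 5 and their Proposition 3. We also borrow from their proofs: the expression for the effect of slow p-hacking, the folding of the normal density at zero, the density of the selected draw, and the plan of proving uniqueness by signing a derivative. The new ingredient is Lemma~\ref{lem:key}, which signs that derivative without a functional form for the cost. It applies throughout the mitigation region, and this is what lets us carry it over to fast p-hacking.

Earlier evidence on the interaction of p-hacking and selection comes largely from simulations, notably those of Friese and Frankenbach (2020). Simonsohn, Nelson and Simmons (2014) and van Aert, Wicherts and van Assen (2016) examine how p-hacking biases estimators that use only significant results. Jagadeesan and Viviano (2024) design publication rules under costly manipulation, and McCloskey and Michaillat (2024) derive critical values under repeated sampling. Our treatment of redrawing uses the monotone case of optimal stopping (Chow and Robbins 1961), and the resulting cutoffs are reservation values in the sense of Weitzman (1979).

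\section{Setting}\label{sec:setting}

The model is that of CPX. A study has effect $\Theta$ and standard error $\Sigma>0$, and the critical value is $t>0$.
\begin{enumerate}
\item \textbf{(Initial draw)} The researcher observes $X_1\sim\mathcal N(\Theta,\Sigma^2)$.
\item \textbf{(Fast p-hacking)} She may buy further independent draws, one at a time. Draw $n$ costs $\kappa_fc_n$, where $\kappa_f>0$ and $0=c_1<c_2<\cdots\to\infty$. She forecasts these draws as if $\Theta=0$.
\item \textbf{(Slow p-hacking)} She selects a draw $X$ and reports $(\hat X,\hat\Sigma)$ at cost $\kappa_s[A(|\hat X-X|)+B(|\hat\Sigma-\Sigma|)]$, where $\kappa_s>0$.
\item \textbf{(Publication)} The report appears with probability $p(\hat X/\hat\Sigma)$, in which case she earns $V>0$.
\end{enumerate}
She maximizes her expected reward net of costs.

\paragraph{\underline{Publication rule.}} Under \emph{two-sided} selection, $p(z)=1$ for $|z|\ge t$. Under \emph{one-sided} selection, $p(z)=1$ for $z\ge t$. Elsewhere $p(z)=1/\delta$, with $\delta>1$. An indifferent researcher refrains from p-hacking. She breaks ties between draws in favor of the largest $|X|$ under the first rule and the largest $X$ under the second.

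\paragraph{\underline{Cost of slow p-hacking.}} The cost $(A,B)$ is \emph{admissible} if both functions are $C^2$ on $[0,\infty)$, vanish at zero together with their first derivatives, and have positive second derivatives. This is the class studied by CPX, and we assume it throughout. The cheapest way to close a shortfall $y$ from significance costs $\kappa_sK(y)$, where
\[
K(y):=\min_{0\le a\le y}\Big\{A(a)+B\Big(\frac{y-a}{t}\Big)\Big\},\qquad y\ge0.
\]
Write $a(y)$ for the minimizer, which is the amount by which the estimate is inflated. The first-order condition gives
\begin{equation}\label{eq:cost}
a(0)=0,\qquad a'=\frac{B''}{t^2A''+B''}\in(0,1),\qquad K'(y)=A'(a(y)).
\end{equation}
In particular, $K$ is strictly increasing and strictly convex. We maintain Assumption 1 of CPX, under which manipulation never reverses the sign of an estimate.

\begin{assumption}\label{ass}
$\kappa_sK(t\Sigma)>V$.
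\end{assumption}

The following property of the cost turns out to be decisive.

\begin{definition}
The cost is \textbf{regular} if
\[
R(y):=\frac{1}{yK(y)}\int_0^ya(z)\,dz
\]
is nonincreasing on $(0,\infty)$.
\end{definition}

Thus $R(y)$ is the average inflation over shortfalls up to $y$, divided by the cost of closing the largest of them. It does not involve $\Theta$, $\Sigma$, $V$ or $\kappa_s$.

\section{Two-Sided Selective Publication}\label{sec:two}

Fix $(\Theta,\Sigma)$. There is no bias at $\Theta=0$, so by symmetry we take $\Theta>0$. The mean published estimate is denoted by $\gamma(\delta)$ without p-hacking, $\gamma_s(\delta)$ with slow p-hacking only, and $\gamma_h(\delta)$ with both types. As in CPX, p-hacking \textbf{mitigates} the bias if $\Theta<\gamma_h<\gamma$ and \textbf{exacerbates} it if $\Theta<\gamma<\gamma_h$. For slow p-hacking, replace $\gamma_h$ by $\gamma_s$.

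\subsection{Benchmark: Weak and Strong Selection}

Theorems 1 and 3 of CPX state that $\gamma_s-\gamma$ and $\gamma_h-\gamma$ are positive for $\delta$ near one and negative for large $\delta$. Their Proposition 3 states that $\gamma_s-\gamma$ changes sign once if $A$ and $B$ are quadratic and the density of $|X_1|$ is log-concave on the range of values that are ever manipulated.

\subsection{Slow-Only p-Hacking}

Let $C(x):=K((t\Sigma-x)_+)$, and let $\overline X_s(\delta)\in(0,t\Sigma)$ solve $\kappa_sC(\overline X_s)=V(1-1/\delta)$. The researcher manipulates exactly when $\overline X_s<|X_1|<t\Sigma$. She then raises the magnitude of her estimate by $a(t\Sigma-|X_1|)$.

\begin{theorem}\label{thm:slow}
(a) For every admissible cost and every study, there is $\delta^*\in[2,\infty)$ such that slow p-hacking exacerbates the bias for $2\le\delta<\delta^*$ and mitigates it for $\delta>\delta^*$.

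(b) If the cost is regular, then for every study there is $\delta^*\in(1,\infty)$ such that slow p-hacking exacerbates the bias for $1<\delta<\delta^*$ and mitigates it for $\delta>\delta^*$.

(c) If the cost is not regular and $t\ge1$, there are $(\Theta,\Sigma,\kappa_s)$ satisfying Assumption~\ref{ass}, and $\delta'<\delta''$, such that slow p-hacking mitigates the bias at $\delta'$ and exacerbates it at $\delta''$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:slow}.
\end{proof}

Slow p-hacking inflates near-significant estimates, and it also gives them more weight in the published record. As selection tightens, the estimates that gain weight become smaller while the benchmark $\gamma$ rises, which favors mitigation. A return to exacerbation therefore requires inflation to grow faster than the reward $V(1-1/\delta)$ to manipulation. Regularity would rule this out if estimates were spread uniformly. The proof shows that neither the slope nor the curvature of the normal density can produce a reversal that the uniform calculation misses. For $\delta\ge2$, the bound $a'<1$ suffices, and every admissible cost satisfies it.

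Regularity is often easy to check.

\begin{proposition}\label{prop:regular}
The cost is regular if $A'(d)/d$ is nondecreasing, whatever $B$ may be. It is also regular if $a(y)/y$ is nonincreasing. The admissible cost $A(d)=\sqrt{1+d^2}-1$, $B(d)=t^2d^2/2$ is not regular.
\end{proposition}
\begin{proof}
See Appendix~\ref{pf:regular}.
\end{proof}

Hence Proposition 3 of CPX requires neither log-concavity nor a quadratic cost of manipulating the standard error.

\paragraph{A Cost-Free Threshold.} The threshold $\delta^*$ depends on quantities that are rarely known. The next result gives the best guarantee that depends on none of them. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail probability, and set
\[
Q(t):=\mathbb E[(Z^2-t^2)_+]=2\big[t\varphi(t)-(t^2-1)\bar\Phi(t)\big],\qquad
\delta^\dagger(t):=1+\frac{t^2-1}{Q(t)}.
\]

\begin{theorem}\label{thm:uniform}
Let $t\ge1.9$. If $\delta\ge\delta^\dagger(t)$, slow p-hacking mitigates the bias for every admissible cost and all $(\Theta,\Sigma,\kappa_s)$ with $\Theta>0$ that satisfy Assumption~\ref{ass}. If $\delta<\delta^\dagger(t)$, then for every admissible cost it exacerbates the bias for some such $(\Theta,\Sigma,\kappa_s)$.
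\end{theorem}
\begin{proof}
See Appendix~\ref{pf:uniform}.
\end{proof}

At the 5\% level, $\delta^\dagger(1.96)\approx33.65$. The hardest case for mitigation is a very small effect combined with very costly manipulation.

\subsection{General Model}

We now allow redrawing. For $x\ge0$, define
\[
\Delta(x):=\kappa_s\,\mathbb E_{X\sim\mathcal N(0,\Sigma^2)}\big[(C(x)-C(|X|))_+\big].
\]
This function is continuous, strictly decreasing on $[0,t\Sigma]$, and zero thereafter. Let $\bar n:=\max\{n:\kappa_fc_n<\Delta(\overline X_s(\infty))\}$. For $1\le j<\bar n$, define $x_j$ and $\delta_{j+1}$ by
\[
\Delta(x_j)=\kappa_fc_{j+1},\qquad \delta_{j+1}:=\frac{V}{V-\kappa_sC(x_j)}.
\]
The $x_j$ decrease and the $\delta_j$ increase. With $\delta_1:=1$, put $I_n:=(\delta_n,\delta_{n+1}]$ for $n<\bar n$ and $I_{\bar n}:=(\delta_{\bar n},\infty)$.

\begin{proposition}\label{prop:strategy}
If $\delta\in I_n$, the researcher takes at most $n$ draws. After $j<n$ draws, she continues if and only if $\max_{i\le j}|X_i|<x_j$.
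\end{proposition}
\begin{proof}
See Appendix~\ref{pf:strategy}.
\end{proof}

The cutoff form is Proposition 5 of CPX. What we need in addition is that the cutoffs do not move with $\delta$. Selection determines only how many of them are used.

\begin{theorem}\label{thm:general}
Let $\mathcal D=(1,\infty)$ if the cost is regular, and $\mathcal D=[2,\infty)$ otherwise.

(a) For each $n\le\bar n$ there is $\delta_n^*<\infty$ such that, for $\delta\in I_n\cap\mathcal D$, p-hacking exacerbates the bias if $\delta<\delta_n^*$ and mitigates it if $\delta>\delta_n^*$. In particular, $\gamma_h-\gamma$ changes sign at most $2\bar n-1$ times on $\mathcal D$.

(b) Fix an admissible cost and $(\Sigma,\kappa_s)$ satisfying Assumption~\ref{ass}, and let $\Theta$ be sufficiently large. For every $N\ge1$ there is a schedule $(c_n)$ with $\bar n=N$ such that each $I_n$ contains a point of exacerbation followed by a point of mitigation. Thus the bound $2\bar n-1$ is attained for every regular cost.
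\end{theorem}
\begin{proof}
See Appendix~\ref{pf:general}.
\end{proof}

On $\mathcal D$, tighter selection can undo mitigation only by raising the maximum number of draws. Part (b) shows that this channel is real. Even with quadratic costs, the general model can switch regimes arbitrarily often.

\section{One-Sided Selective Publication}\label{sec:one}

Under the one-sided rule we allow any $\Theta\in\mathbb R$. We keep the notation and definitions above, with $X$ in place of $|X|$.

\begin{theorem}\label{thm:one}
Theorem~\ref{thm:slow}, Proposition~\ref{prop:strategy} and Theorem~\ref{thm:general} hold under one-sided selection. In this case Theorem~\ref{thm:slow}(c) holds for every $t>0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{pf:one}.
\end{proof}

The same condition on costs therefore governs both rules. The range $\delta\ge2$, on which no condition is needed, contains the preferred estimates in both applications of CPX: about $12$ for nudges and $6.7$ for development aid. It cannot be widened by much.

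\begin{remark}\label{rem}
Under one-sided selection with $t=1.96$, Theorem~\ref{thm:slow}(a) becomes false if $2$ is replaced by $3/2$.
\end{remark}
\begin{proof}
See Appendix~\ref{pf:rem}.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the model of CPX, mitigation can give way to exacerbation as selection tightens for only two reasons. One is an irregular manipulation cost, which matters only below $\delta=2$. The other is an increase in the number of draws. Apart from these, once p-hacking mitigates publication bias, it continues to do so.

Like the theorems they extend, our results concern the mean of published estimates conditional on $(\Theta,\Sigma)$. They do not cover averages over heterogeneous studies or false positive rates. We have also not determined the smallest constant that can replace $2$.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
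\item Andrews, I. and M. Kasy (2019). Identification of and correction for publication bias. \emph{American Economic Review} 109, 2766--2794.
\item Cai, Y., A. Pernoud and B. Xu (2026). Does p-hacking mitigate or exacerbate the effects of publication bias? arXiv:2609.05372.
\item Chow, Y. S. and H. Robbins (1961). A martingale system theorem and applications. \emph{Proceedings of the Fourth Berkeley Symposium} 1, 93--104.
\item Friese, M. and J. Frankenbach (2020). p-Hacking and publication bias interact to distort meta-analytic effect size estimates. \emph{Psychological Methods} 25, 456--471.
\item Jagadeesan, R. and D. Viviano (2024). Publication design with incentives in mind. Working paper, later arXiv:2504.21156.
\item McCloskey, A. and P. Michaillat (2024). Critical values robust to p-hacking. arXiv:2005.04141.
\item Simonsohn, U. (2020). p-Hacking fast and slow. \emph{Data Colada} 91.
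\item Simonsohn, U., L. Nelson and J. Simmons (2014). p-Curve and effect size: Correcting for publication bias using only significant results. \emph{Perspectives on Psychological Science} 9, 666--681.
\item van Aert, R., J. Wicherts and M. van Assen (2016). Conducting meta-analyses based on p values. \emph{Perspectives on Psychological Science} 11, 713--729.
\item Weitzman, M. (1979). Optimal search for the best alternative. \emph{Econometrica} 47, 641--654.
\end{list}

\appendix
\section{Proofs of Main Results}

\subsection{Notation and Preliminaries}\label{pf:prelim}

Unless stated otherwise, each argument covers both publication rules. We measure estimates in units of $\Sigma$ and write $\theta=\Theta/\Sigma$. This replaces $a(y)$, $K(y)$ and $R(y)$ by $a(\Sigma y)/\Sigma$, $K(\Sigma y)$ and $R(\Sigma y)/\Sigma$, and it preserves admissibility and regularity. Put
\[
\lambda=1/\delta,\qquad u=1-\lambda,\qquad \beta=\lambda/u,\qquad \kappa=\kappa_s/V.
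\]
We use $u$ as the parameter. Note that $\delta\ge2$ means $u\ge1/2$, and that $u=1$ corresponds to $\delta=\infty$.

\paragraph{Costs.} Let $\ell(y)=K(y)/(yK'(y))$, which lies in $(0,1)$ by convexity. Differentiating $R$ shows that regularity is equivalent to
\begin{equation}\label{eq:reg}
\ell(y)\,y\,a(y)\le(1+\ell(y))\int_0^ya\qquad\text{for all }y>0.
\end{equation}
By \eqref{eq:cost}, $yR(y)\to a'(0)/K''(0)=1/A''(0)$ as $y\downarrow0$.

\paragraph{Scores.} The \emph{score} of a draw is $S=|X|$ under two-sided selection and $S=X$ under one-sided selection. Let $w$ be its density and $F$ its distribution function. In the two-sided case, set
\[
w(x)=\varphi(x-\theta)+\varphi(x+\theta),\qquad v(x)=\varphi(x-\theta)-\varphi(x+\theta),\qquad x>0.
\]
In the one-sided case, set $v(x)=w(x)=\varphi(x-\theta)$ on $\mathbb R$. Omitted limits of integration are the ends of the support, where $v$ vanishes. The ratio $\rho=v/w$ equals $\tanh(\theta x)$ or $1$, and $\rho(x)=\mathbb E[X/S\mid S=x]$. In both cases,
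\begin{equation}\label{eq:v}
v'=\theta w-xv,\qquad (\log v)''=(\theta/\rho)'-1\le-1.
\end{equation}
So $v$ is strongly log-concave even when $w$ is not log-concave.

Let $P=1-F(t)$ and $q=\lambda+uP$. By \eqref{eq:v}, $\int_z^\infty(xv-\theta w)=v(z)$. Hence
\begin{equation}\label{eq:b}
\gamma=\theta+b,\qquad b=\frac{u\,v(t)}{q}>0,\qquad u\frac{db}{du}=\frac bq.
\end{equation}

\paragraph{Slow p-hacking.} Define $\varepsilon$ by $\kappa K(\varepsilon)=u$, and let $s=t-\varepsilon$. Assumption~\ref{ass} gives $s>0$ for all $u\le1$. Writing $\ell=\ell(\varepsilon)$, we have $u\,d\varepsilon/du=\ell\varepsilon$. A selected draw with score $x$ is published with probability $\pi(x)$ and has mean report $m(x)$, where
\[
\pi(x)=\lambda+u\mathbf 1\{x>s\},\qquad m(x)=\big[x+a(t-x)\mathbf 1\{s<x<t\}\big]\rho(x).
\]
The function $m$ is increasing because $0<a'<1$. Since $m(x)\ge x\rho(x)$,
\begin{equation}\label{eq:gs}
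\gamma_s=\frac{\int m\pi w}{\int\pi w}\ge\theta+\frac{u\,v(s)}{\int\pi w}>\theta.
\end{equation}
The difference $\gamma_s-\gamma$ has the sign of $H(u):=u^{-1}\int(m-\gamma)\pi w$. Subtracting the identity
\begin{equation}\label{eq:bench}
\int_t^\infty(x\rho-\gamma)w+\lambda\int^t(x\rho-\gamma)w=0
\end{equation}
from $uH$ gives
\begin{equation}\label{eq:H}
H=\int_s^t\Big[\frac{a(t-x)}{u}v+xv-\gamma w\Big]dx=T+v(s)-v(t)-bW,
\end{equation}
where $T=u^{-1}\int_s^ta(t-x)v(x)\,dx$ and $W=\int_s^tw$. By Leibniz's rule and \eqref{eq:b},
\begin{equation}\label{eq:dH}
uH'(u)=\ell\varepsilon\Big[\frac{a(\varepsilon)}{u}v(s)+sv(s)-\gamma w(s)\Big]-T-\frac{bW}{q}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:slow}}\label{pf:slow}

The main step is the following lemma.

\begin{lemma}\label{lem:key}
Let $u\in(0,1)$. Suppose that the cost is regular or that $u\ge1/2$. If $H(u)\le0$, then $H'(u)<0$.
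\end{lemma}

\begin{proof}
\underline{Step 1: Reduction.} Let $a_0=a(\varepsilon)$ and $\alpha(r)=a(\varepsilon(1-r))$ for $r\in[0,1]$. By \eqref{eq:cost},
\begin{equation}\label{eq:alpha}
(a_0-\varepsilon r)_+\le\alpha(r)\le a_0<\varepsilon.
\end{equation}
Define
\[
k=\log\frac{v(t)}{v(s)},\quad Y=\frac{\varepsilon a_0}{u}-\frac{\varepsilon^2}{2},\quad
\tau=\frac{T}{v(s)},\quad \tau_0=\frac\varepsilon u\int_0^1\alpha,\quad \mu=\frac{bW}{v(s)}.
\]
By \eqref{eq:v}, the function $r\mapsto\log v(s+\varepsilon r)+\varepsilon^2r^2/2$ is concave. Comparing it with its chord on $[0,1]$ gives $\varepsilon v'(s)/v(s)\ge k+\varepsilon^2/2$ and
\begin{equation}\label{eq:tau}
\tau\ge\frac\varepsilon u\int_0^1\alpha(r)\exp\Big(kr+\frac{\varepsilon^2r(1-r)}{2}\Big)dr.
\end{equation}
Also, $sv(s)-\gamma w(s)=-v'(s)-bw(s)<-v'(s)$. So \eqref{eq:dH} yields $uH'/v(s)<\ell(Y-k)-\tau-\mu/q$, and it suffices to prove
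\begin{equation}\label{eq:goal}
\ell(Y-k)\le\tau+\mu/q.
\end{equation}
The hypothesis $H\le0$ reads
\begin{equation}\label{eq:hyp}
\tau\le e^k-1+\mu.
\end{equation}

If the cost is regular, \eqref{eq:reg} gives $\ell Y\le(1+\ell)\tau_0$. If $u\ge1/2$, then \eqref{eq:alpha} gives
\begin{equation}\label{eq:half}
Y\le\frac{\varepsilon a_0-\varepsilon^2/4}{u}\le\frac{a_0^2}{u}\le2\tau_0.
\end{equation}
In either case, $\ell Y\le2\tau_0$.

\medskip\noindent\underline{Step 2: The case $k\le0$.} Let $\omega=e^{-k}\ge1$. By \eqref{eq:tau}, $\tau_0\le\omega\tau$. Therefore
\[
\ell(Y-k)\le2\omega\tau+\log\omega\le2\omega\tau+\omega-1.
\]
Since $q+uW\le1$, we have $1/q\ge1+uW/q=1+\omega\mu$, where the equality uses \eqref{eq:b}. By \eqref{eq:hyp}, $\mu\ge\tau+1-1/\omega\ge0$. Hence
\[
\tau+\frac\mu q\ge\tau+\Big(\tau+1-\frac1\omega\Big)\omega(\tau+1)=\omega\tau^2+2\omega\tau+\omega-1,
\]
which proves \eqref{eq:goal}.

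\medskip\noindent\underline{Step 3: The case $k>0$.} Let $\zeta(z)=z/(e^z-1)$, with $\zeta(0)=1$. Multiplying \eqref{eq:hyp} by $\zeta(k)<1$ gives $\zeta(k)\tau\le k+\mu$. Because $\ell<1\le1/q$, inequality \eqref{eq:goal} follows once we show
\begin{equation}\label{eq:goal2}
\ell Y\le(1+\ell\zeta(k))\,\tau.
\end{equation}

\noindent\underline{Step 3.1: Regular cost.} Let $r_0=\ell/(1+\ell)$. By \eqref{eq:reg}, $\int_0^1\alpha\ge r_0a_0$. The product $(\alpha(r)-a_0\mathbf 1\{r<r_0\})(e^{kr}-e^{kr_0})$ is nonnegative for every $r$. Integrating it, we obtain
\[
\int_0^1\alpha(r)e^{kr}dr\ge a_0\int_0^{r_0}e^{kr}dr=\frac{a_0r_0}{\zeta(kr_0)}.
\]
The function $\zeta$ is convex on $[0,\infty)$, since $\zeta''(z)$ has the sign of $z-2\tanh(z/2)$. Thus
\[
\zeta(kr_0)\le1-r_0+r_0\zeta(k)=\frac{1+\ell\zeta(k)}{1+\ell}.
\]
With \eqref{eq:tau}, these bounds give $(1+\ell\zeta(k))\tau\ge\ell\varepsilon a_0/u\ge\ell Y$, which is \eqref{eq:goal2}.

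\medskip\noindent\underline{Step 3.2: $u\ge1/2$.} If $Y\le2k$, then \eqref{eq:half} and \eqref{eq:tau} give $Y-k\le Y/2\le\tau_0\le\tau$, and \eqref{eq:goal} holds directly. Suppose instead that $Y>2k$, and let $h=a_0/\varepsilon<1$. Then
\[
0<2k<Y\le\varepsilon^2\big(2h-\tfrac12\big)\le\tfrac32\varepsilon^2h,
\]
so $h>1/4$ and $\varepsilon^2h>4k/3$. Insert $\alpha(r)\ge\varepsilon(h-r)_+$ in \eqref{eq:tau}. Apply Jensen's inequality with the density $2(h-r)_+/h^2$ on $[0,1]$, whose first two moments are $h/3$ and $h^2/6$. This gives
\[
\tau\ge\frac{a_0^2}{2u}\exp\Big(\frac{kh}{3}+\frac{\varepsilon^2h(2-h)}{12}\Big)
\ge\frac Y2\exp\Big(\frac{2k(1+h)}{9}\Big)\ge\frac Y2e^{k/4}.
\]
Put $z=e^{k/4}>1$. From $\log z\ge2(z-1)/(z+1)$ we get $\zeta(k)\ge8/[(z+1)^2(z^2+1)]$. Consequently,
\[
(1+\zeta(k))z-2\ge\frac{(z-1)^2(z^3+2z^2+z-2)}{(z+1)^2(z^2+1)}\ge0.
\]
Hence $Y\le(1+\zeta(k))\tau$. Multiplying by $\ell<1$ gives \eqref{eq:goal2}.
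\end{proof}

\paragraph{Proof of (a) and (b).} On an interval where Lemma~\ref{lem:key} applies, $H(u_0)\le0$ implies $H(u)<0$ for all later $u$. Indeed, $H$ is negative just after $u_0$, and a first later zero would have $H'\ge0$.

At $u=1$ we have $\gamma=\mathbb E[S\rho(S)\mid S\ge t]>t\rho(t)$, which exceeds $m$ on $(s,t)$. So $H(1)=\int_s^t(m-\gamma)w<0$. By continuity and \eqref{eq:gs}, this proves (a).

If $u\to0$ and $\varepsilon\to0$ with $\theta$ fixed, then $\gamma\to\theta$, and \eqref{eq:H} gives
\begin{equation}\label{eq:local}
\frac{H}{\varepsilon v(t)}=(1+o(1))\frac{R(\varepsilon)}{\kappa}-d_\theta+o(1),\qquad d_\theta:=\frac{\theta}{\rho(t)}-t.
\end{equation}
The error terms are uniform over costs and $\kappa$, as they come only from the continuity of $v$, $w$ and $\gamma$. For a fixed cost, $R(\varepsilon)\to\infty$. So $H>0$ for small $u$, which proves (b).

\paragraph{Proof of (c).} In this paragraph $K$ and $R$ are in the original units. Choose $0<y_1<y_2$ and $r$ with $R(y_1)<r<R(y_2)$. The quantity $d_\theta$ ranges over $(1/t-t,\infty)$ under two-sided selection and over $\mathbb R$ under one-sided selection. We can therefore fix $\theta$ with $0<d_\theta<rtK'(1)$.

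Let $\Sigma\to\infty$, with $\Theta=\theta\Sigma$ and $\kappa=r/(d_\theta\Sigma)$. By convexity,
\[
\kappa K(t\Sigma)\ge\kappa K'(1)(t\Sigma-1)\to rtK'(1)/d_\theta>1,
\]
so Assumption~\ref{ass} eventually holds. At $u=\kappa K(y_i)$, the normalized shortfall is $\varepsilon=y_i/\Sigma$, and both $u$ and $\varepsilon$ tend to zero. The normalized value of $R(\varepsilon)$ is $R(y_i)/\Sigma$. By \eqref{eq:local},
\[
\frac{H}{\varepsilon v(t)}\to d_\theta\Big(\frac{R(y_i)}{r}-1\Big).
\]
The limit is negative for $i=1$ and positive for $i=2$. Since $K(y_1)<K(y_2)$, this proves (c). \qed

\subsection{Proof of Proposition \ref{prop:regular}}\label{pf:regular}

If $A'(d)/d$ is nondecreasing, then $a/K'=a/A'(a)$ is nonincreasing. Hence $\int_0^ya\ge a(y)K(y)/K'(y)=\ell(y)ya(y)$, and \eqref{eq:reg} holds. If $a(y)/y$ is nonincreasing, then $\int_0^ya\ge ya(y)/2$, and \eqref{eq:reg} holds because $\ell(y)<1$.

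In the example, $K'(y)=y-a(y)=a(y)/\sqrt{1+a(y)^2}$. Thus $\int_0^ya=y^2/2-K(y)$. As $y\to\infty$, we have $y-a(y)=1+O(y^{-2})$, so $K(y)=y-3/2+O(1/y)$ and
\[
R(y)=\frac{y}{2K(y)}-\frac1y=\frac12-\frac1{4y}+O(y^{-2}).
\]
Since $R$ approaches its limit from below, it is not nonincreasing. \qed

\subsection{Proof of Theorem \ref{thm:uniform}}\label{pf:uniform}

Here selection is two-sided. For $Z\sim\mathcal N(0,1)$,
\[
\gamma=\frac{\mathbb E[p(Z)Z\sinh\theta Z]}{\mathbb E[p(Z)\cosh\theta Z]},\qquad
\mathbb E[p(Z)(Z^2-t^2)]=uQ(t)-\lambda(t^2-1).
\]
The last expression is nonnegative exactly when $\delta\ge\delta^\dagger(t)$.

\paragraph{\underline{Part 1}: $\delta<\delta^\dagger(t)$.} As $\theta\downarrow0$, $\gamma/\theta\to\mathbb E[p(Z)Z^2]/\mathbb E[p(Z)]<t^2$. Fix $\theta$ so small that $\gamma<t\tanh\theta t$. For large $\kappa_s$, Assumption~\ref{ass} holds and $s$ is so close to $t$ that $s\rho(s)>\gamma$. The integrand in \eqref{eq:H} is then positive.

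\paragraph{\underline{Part 2}: $\delta\ge\delta^\dagger(t)$.} Since $a(t-x)<t-x$ and $1/u=1+\beta$, equation \eqref{eq:H} gives $H<0$ provided that
\begin{equation}\label{eq:g}
g(x):=\big(t+\beta(t-x)\big)\tanh\theta x\le\gamma\qquad\text{for }0<x\le t.
\end{equation}
A change of variables gives $Q(t)/\varphi(t)=4\int_0^\infty ze^{-z}(t^2+2z)^{-1/2}dz$. This decreases in $t$ and is about $1.52$ at $t=1.9$. Hence
\begin{equation}\label{eq:beta}
\beta\le\frac{Q(t)}{t^2-1}\le\frac{1.6\,\varphi(t)}{t^2-1}.
\end{equation}

Suppose first that $\theta\le1$. Differentiation in $\theta$ verifies the identity
\[
z\sinh\theta z\cosh\theta t-t\sinh\theta t\cosh\theta z=(z^2-t^2)\int_0^\theta\cosh rz\,\cosh rt\,dr.
\]
For every real $z$, the right side is at least $(z^2-t^2)\int_0^\theta\cosh^2rt\,dr$. Setting $z=Z$, multiplying by $p(Z)$ and taking expectations gives $\gamma\ge t\tanh\theta t=g(t)$. Next, \eqref{eq:beta} and $t^2/2\ge2t-2$ give $\beta\le\varphi(t)\le3e^{-2t}\le2t/\sinh2t$. Therefore
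\[
(\log g)'(x)\ge\frac{2\theta}{\sinh2\theta x}-\frac\beta t\ge\frac{2}{\sinh2t}-\frac\beta t\ge0
\]
on $(0,t]$, and \eqref{eq:g} follows.

Now suppose that $\theta\ge1$. We show that $\gamma\ge t(1+\beta)$, which implies \eqref{eq:g}. The derivative of $\gamma$ in $\theta$ is the variance of the published estimate, so it suffices to treat $\theta=1$. By \eqref{eq:b}, $\gamma=1+v(t)/(\beta+P)$, and the claim becomes
\begin{equation}\label{eq:theta1}
v(t)-(t-1)P\ge\beta\big[t-1+t(\beta+P)\big].
\end{equation}
Here $P=\bar\Phi(t-1)+\bar\Phi(t+1)<0.2$ and $\beta<0.05$. By \eqref{eq:beta}, the right side of \eqref{eq:theta1} is at most
\[
1.6\,\varphi(t)\Big[\frac1{t+1}+\frac{t}{4(t^2-1)}\Big]<0.85\,\varphi(t),
\]
since the bracket is largest at $t=1.9$. For the left side, the inequality $0\le\mathbb E[(Z-r)_+^3]=(r^2+2)\varphi(r)-r(r^2+3)\bar\Phi(r)$ gives $\varphi(r)-r\bar\Phi(r)\ge\varphi(r)/(r^2+3)$. Also, $(t-1)\bar\Phi(t+1)\le\varphi(t+1)$. So the left side of \eqref{eq:theta1} is at least
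\[
\varphi(t)\Big[\frac{e^{t-1/2}}{(t-1)^2+3}-2e^{-t-1/2}\Big]>0.88\,\varphi(t),
\]
since this bracket is smallest at $t=1.9$. This proves \eqref{eq:theta1}. \qed

\subsection{Proof of Proposition \ref{prop:strategy}}\label{pf:strategy}

Let $M_j$ be the largest of the first $j$ scores. Stopping with best score $x$ pays $U(x)=V\lambda+\kappa_s(C(s)-C(x))_+$. Under the researcher's belief, one more draw raises this payoff by $\Delta(\max\{x,s\})$ on average. A draw that costs more than $V$ is never taken, so we may restrict attention to bounded stopping times $N$. The expected payoff from $N$ is
\[
\mathbb E\,U(M_1)+\mathbb E\sum_{j=1}^{N-1}\big[\Delta(\max\{M_j,s\})-\kappa_fc_{j+1}\big].
\]
Along every path, the summands strictly decrease in $j$. It is therefore optimal to continue exactly while the next summand is positive. This means $j<\bar n$, $M_j<x_j$ and $s<x_j$. The last inequality is equivalent to $\delta>\delta_{j+1}$. \qed

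\subsection{Proof of Theorem \ref{thm:general}}\label{pf:general}

\paragraph{The selected draw.} Consider the $n$-draw rule of Proposition~\ref{prop:strategy}. Because the cutoffs decrease, draw $i+1\le n$ is taken exactly when $M_i<x_i$. Given $x$, let $j$ be the first index below $n$ with $x\ge x_j$, and let $j=n$ if there is none.

Each of the first $j$ draws, if it has score $x$, is selected exactly when the other $j-1$ have lower scores. Draw $i+1>j$, if it has score $x$, is selected exactly when $M_i<x_i$. So the selected score has density $\eta w$, where
\[
\eta(x)=jF(x)^{j-1}+\sum_{i=j}^{n-1}F(x_i)^i.
\]
The function $\eta$ is nondecreasing between cutoffs and jumps up by $jF(x_j)^{j-1}(1-F(x_j))$ at $x_j$. It equals a constant $\bar\eta$ on $[x_1,\infty)$, and $\eta\equiv\bar\eta=1$ if $n=1$. It does not depend on $u$.

The rule uses only scores, so $m(x)$ is still the mean report given the selected score. Since $m$ and $\eta$ are both nondecreasing, Chebyshev's association inequality gives
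\begin{equation}\label{eq:cheb}
\frac{\int m\pi\eta w}{\int\pi\eta w}\ge\frac{\int m\pi w}{\int\pi w}=\gamma_s>\theta.
\end{equation}
For $\delta\in I_n$, the left side is $\gamma_h$. Under two-sided selection, this inequality is in Theorem 4(a) of CPX.

Let $u_n=1-1/\delta_n$ and $\chi=(m-\gamma)\pi$. For positive $u\in[u_n,1]$, keep the $n$-draw rule fixed and define the continuous function
\[
G_n(u)=\frac1u\int\chi\eta w.
\]
On $I_n$ it has the sign of $\gamma_h-\gamma$. By \eqref{eq:cheb},
\begin{equation}\label{eq:GH}
G_n(u)\le0\quad\Longrightarrow\quad H(u)\le0.
\end{equation}

\paragraph{Proof of (a).} Subtracting $\bar\eta$ times \eqref{eq:bench} from $uG_n$ gives $G_n=L+J$, where
\[
L=\beta\int^t(\gamma-x\rho)(\bar\eta-\eta)w,\qquad
J=\int_s^t\Big[\frac{a(t-x)}{u}v+xv-\gamma w\Big]\eta\,dx.
\]
By \eqref{eq:v}, $\int^z(\gamma-x\rho)w=bF(z)+v(z)$. Writing $\bar\eta-\eta(x)=\int_{(x,t)}d\eta(z)$ and exchanging the integrals, we get
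\[
L=\int\big[\beta bF(z)+\beta v(z)\big]\,d\eta(z).
\]
Both $\beta$ and $\beta b=v(t)/(1+P/\beta)$ decrease in $u$. Hence $L'\le0$.

For $u\in(u_n,1)$, the point $s$ lies below all the cutoffs of the rule, so $\eta$ is continuous at $s$. Since $\eta\ge\eta(s)>0$ on $[s,t]$, comparison with \eqref{eq:dH} gives
\begin{align*}
uJ'&=\ell\varepsilon\,\eta(s)\Big[\frac{a(\varepsilon)}{u}v(s)+sv(s)-\gamma w(s)\Big]
-\frac1u\int_s^ta(t-x)v\eta-\frac bq\int_s^tw\eta\\
&\le\eta(s)\,uH'.
\end{align*}
Thus $G_n'\le\eta(s)H'$. By \eqref{eq:GH} and Lemma~\ref{lem:key}, $G_n\le0$ implies $G_n'<0$ whenever $\delta>\delta_n$ and $\delta\in\mathcal D$. On this range, once $G_n$ is nonpositive, it is negative from then on. Finally, $G_n(1)=\int_s^t(m-\gamma)\eta w<0$, for the same reason that $H(1)<0$. This yields a finite $\delta_n^*$, which may lie outside $I_n$.

There is at most one sign change within each of the $\bar n$ intervals, and at most one at each of the $\bar n-1$ boundaries.

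\paragraph{Proof of (b).}
\underline{Step 1: Bounds for large $\theta$.} As $\theta\to\infty$, $P\to1$. For large $\theta$, we have $t<\theta<\gamma\le\theta+v(t)/P\le2\theta$ for all $u$. Moreover,
\[
v(t)/3\le v\le w\le2v(t)\qquad\text{on }[t-1/\theta,\,t].
\]
This holds because $v(x)$ and $w(x)$ both equal $(1+o(1))\varphi(x-\theta)$ there, and $\varphi(t-y-\theta)/\varphi(t-\theta)=e^{-y(\theta-t)-y^2/2}$.

Fix $\nu\in(0,1)$ with $\nu<1/(12\kappa A''(0))$. Recall that $\varepsilon R(\varepsilon)\to1/A''(0)$. For large $\theta$ and every $u$ with $\varepsilon\le\nu/\theta$,
\begin{equation}\label{eq:small}
H\ge T-\gamma W\ge v(t)\Big[\frac{\varepsilon R(\varepsilon)}{3\kappa}-4\nu\Big]>0.
\end{equation}
Take $\theta$ large enough that, in addition, $P^2(1-t/\theta)\nu/3>1-P$.

\medskip\noindent\underline{Step 2: At a zero of $G_n$, $\lambda P>W$.} Suppose that $n=1$ or $x_1<t-\nu/\theta$, and that $G_n(u)=0$. By \eqref{eq:GH} and \eqref{eq:small}, $s<t-\nu/\theta$. We have $\chi<0$ below $t$ and $\chi\le t-\theta$ on $(s,t)$. Also, $\int_t^\infty\chi w=v(t)-bP=\lambda v(t)/q\le\lambda v(t)/P$. Since $\eta=\bar\eta$ on $[t-\nu/\theta,\infty)$,
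\[
0=\int\chi\eta w\le\bar\eta\,v(t)\Big[\frac\lambda P-(\theta-t)\frac{\nu}{3\theta}\Big].
\]
By the choice of $\theta$, this gives $\lambda P>1-P\ge W$.

\medskip\noindent\underline{Step 3: The effect of one more draw.} Fix $u\in(u_n,1)$, and extend the $n$-draw rule by the cutoff $x_n=s$. The outcome changes only on the event $M_n<s$, which has probability $F(s)^n$. Let $D=\gamma-s\rho(s)>0$. On this event, $\chi(M_n)\le-\lambda D$. There are three cases for the new score.
\begin{itemize}
\item If it is at most $s$, the selected value of $\chi$ does not fall, since $\chi$ increases there.
\item If it lies in $(s,t)$, that value falls by at most $D$, since $\chi\ge-D$ there.
\item If it is at least $t$, that value rises by at least $\lambda D$ on average, since $\int_t^\infty\chi w\ge0$.
\end{itemize}
Therefore
\begin{equation}\label{eq:jump}
uG_{n+1}(u)\ge uG_n(u)+F(s)^nD\,(\lambda P-W).
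\end{equation}

\noindent\underline{Step 4: Construction.} Suppose that $x_1>\cdots>x_{n-1}$ have been chosen below $t-\nu/\theta$, and that $G_n>0$ just to the right of $u_n$. For $n=1$ this holds by \eqref{eq:small}, since $G_1=H$. Because $G_n(1)<0$, the function $G_n$ has a largest zero $u^*\in(u_n,1)$.

The right side of \eqref{eq:jump} is continuous in $u$, and by Step 2 it is positive at $u^*$. Choose $u_{n+1}\in(u^*,1)$ at which it is still positive. Set $x_n=s(u_{n+1})$ and $\kappa_fc_{n+1}=\Delta(x_n)$. Then $x_n<s(u^*)<t-\nu/\theta$, $c_{n+1}>c_n$, and
\[
G_n(u_{n+1})<0<G_{n+1}(u_{n+1}).
\]
So $I_n$ contains exacerbation followed by mitigation, and the induction continues. By Proposition~\ref{prop:strategy}, later costs do not alter earlier cutoffs.

Stop at $n=N$, and set $\kappa_fc_i=iV$ for $i>N$. Since $\Delta(s(1))\le V$, the schedule is increasing and $\bar n=N$. On $I_N$, the function $G_N$ starts positive and ends negative. \qed

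\subsection{Proof of Theorem \ref{thm:one}}\label{pf:one}

Appendices~\ref{pf:prelim}, \ref{pf:slow}, \ref{pf:strategy} and~\ref{pf:general} were written for both rules. Under one-sided selection, $\rho\equiv1$, so \eqref{eq:v} holds for every real $\theta$. The restriction $t\ge1$ served only to let $d_\theta$ take small positive values. Here $d_\theta=\theta-t$, so it is not needed. \qed

\subsection{Proof of Remark \ref{rem}}\label{pf:rem}

Take $\theta=1.36$ and $\kappa=1/4.8$. Consider first the limiting functions $K(y)=y$ and $a(y)=(y-y_0)_+$ on $[0,1.7]$, and define $H$ by \eqref{eq:H}. At $u=1/3$, which is $\delta=3/2$, we have $\varepsilon=1.6$, $s=0.36$ and $\ell=1$. To five decimals,
\[
v(s)=0.24197,\quad v(t)=0.33322,\quad W=0.56709,\quad q=0.75808,\quad b=0.14652.
\]
So $H(1/3)=0$ exactly when $T=v(t)-v(s)+bW=0.1743\ldots$. As a function of $a_0=1.6-y_0$, the quantity $T$ is continuous and increasing. It equals $0.1730\ldots$ at $a_0=0.63$ and exceeds $1$ at $a_0=1.6$. Hence $H(1/3)=0$ for some $a_0\in(0.63,1.6)$. At that value, \eqref{eq:dH} gives
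\[
uH'=1.6\,v(s)\,(3a_0-1-b)-T-bW/q>0.287-0.285>0.
\]
After a slight increase in $y_0$, we thus have $H(1/3)<0<H(u'')$ for some $u''$ slightly above $1/3$.

It remains to pass to an admissible cost. Let $K\in C^2$ satisfy $K(0)=K'(0)=0$ and $K''>0$. Let $a\in C^1$ satisfy $a(0)=0$, with $a'$ confined to a compact subset of $(0,1)$. Any such pair arises from the admissible cost defined by
\[
A'(a(y))=K'(y),\qquad B'\big((y-a(y))/t\big)=tK'(y),\qquad A(0)=B(0)=0.
\]
Such pairs approximate the limiting functions uniformly on $[0,1.7]$, while $K(1.96)$ can be made large enough for Assumption~\ref{ass}. Both strict inequalities survive a close enough approximation. By continuity, there is then mitigation just above $\delta=3/2$ and exacerbation at a larger $\delta$. \qed

\end{document}
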